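# Tilted Trials: Truthful, Envy-Free and Efficient Experiments under Quadratic Information Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact incentive compatibility conflicts with fair and Pareto efficient assignment of treatments. I show that the conflict can disappear when efficiency also counts the information an experiment produces. Suppose arm sizes are fixed and the information loss is quadratic, as it is for a weighted trace of the regression information matrix. Then a closed-form design, the *tilted trial*, is strategy-proof, envy-free and efficient at every sample size. It shifts the probabilities of a randomized controlled trial (RCT) by a bounded multiple of each subject's standardized preference minus the sample average. The main theorem is a converse for four or more arms. Take any additive, real-analytic loss with positive definite Hessian. Among measurable designs with probabilities bounded away from zero, the three properties are satisfied only by the RCT and, if the loss is quadratic, by tilted trials. Under the usual variance bound for average effects, only the RCT remains.

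*Keywords:* Experimental Design, Market Design, Strategy-Proofness, Envy-Freeness, Pareto Efficiency, Information Matrix

## 1 Introduction

An experimenter who cares about her subjects would like to give them better chances of the treatments they prefer. She must ask what they prefer, and she must still learn from the experiment. Narita (2019, 2021) poses this problem and proposes Experiment-as-Market (EXAM), in which subjects buy assignment probabilities with artificial budgets. EXAM is incentive compatible only asymptotically. The obstacle is a classical impossibility. With at least three subjects and one seat per arm, no mechanism is strategy-proof, ex ante Pareto efficient and symmetric (Zhou 1990).

That impossibility treats every unrealized gain from trade as waste. In an experiment, however, trades that move subjects toward their favorite arms also use up randomization. I therefore call an assignment efficient if neither subject welfare nor information can be improved without a sacrifice elsewhere. The question is which experiments are truthful, fair and efficient in this sense.

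The first result is a construction. Standardize each subject's willingness-to-pay (WTP), subtract the sample average, and add a multiple $r$ of the result to the RCT probabilities. Here $r$ must be small enough to keep all probabilities positive. If the information loss is quadratic, this tilted trial is exactly strategy-proof, envy-free and efficient, for any number of subjects and arms (Theorem 1). Every subject weakly prefers it to the RCT.

The main result shows that there is nothing else (Theorem 2). It assumes at least four arms, fixed arm sizes, and a loss that is additive across subjects and real-analytic with positive definite Hessian. It covers every measurable design whose probabilities are bounded away from zero, with no assumption of continuity, anonymity or market structure. There are two cases.

- If the loss is quadratic, the designs with the three properties are the tilted trials, including the RCT at $r=0$. The experimenter's entire choice is one number.
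- If the loss is not quadratic, the RCT is the only such design.

The second case includes the standard variance bound for average effects. Whether an experiment can respond to preferences truthfully, fairly and efficiently thus depends on how its information is measured.

Section 2 describes two information measures and Section 3 defines the design. Section 4 states the main results, and Section 5 gives statistical guarantees. Section 6 discusses limitations. Proofs are in the Appendix.

### 1.1 Comparison with Existing Designs

**Preference-adaptive experiments.** Chassang et al. (2012) elicit preferences with monetary payments. Without payments, EXAM pursues efficiency with approximate incentives. Kido (2023) and Kaji (2026) obtain exact incentives by favoring the reported arm, with identification rather than Pareto efficiency as the goal. Wilder and Welle (2025) compute a welfare–precision frontier when need is observable. Here preferences are private, arm sizes are fixed, and the outcome must lie on the frontier at every profile of reports.

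**Strategy-proof lotteries.** The incentive property of the tilted trial comes from a known idea: a subject with linear preferences who chooses from a ball reveals her normalized utility. Versions appear in the public-goods mechanism of Hylland and Zeckhauser and in normalized gradient addition (see Benjamin et al. 2017), in responsive lotteries (Feige and Tennenholtz 2010), and in allocation without payments (Han et al. 2011). The formula is also a cardinal counterpart of the pairwise exchange mechanisms of Shende and Purohit (2023), which are strategy-proof and envy-free but inefficient. My contribution is efficiency relative to information and, above all, the converse.

**Characterizations.** Strategy-proofness, fairness and efficiency are compatible when allotments are one-dimensional and preferences are single-peaked (Sprumont 1991; Moulin 2017). Theorem 2 concerns multidimensional lotteries. Two steps of its proof adapt earlier ideas. One is the use of cross derivatives to separate agents' influences, as Barberà et al. (1998) do for smooth rules. The other is the cross-derivative test for budget balance of Laffont and Maskin (1980).

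## 2 Why Information?

Let $p_i$ be subject $i$'s vector of assignment probabilities, and let $Z_i$ be the indicator vector of her realized treatment. Two measures of information are standard.

**Regression information.** Suppose effects are constant and errors are homoskedastic. The precision of a regression on the residualized treatment $Z_i-p_i$ is then governed by

$$I(p)=E\sum_i (Z_i-p_i)(Z_i-p_i)'=\sum_i\big(\operatorname{diag}p_i-p_ip_i'\big)$$

(Robinson 1988). For a positive definite weight matrix $A$, the loss $-\operatorname{tr}(AI(p))$ is a sum of strictly convex quadratic functions of the $p_i$.

**Variance of average effects.** With unrestricted heterogeneity, the efficiency bounds for mean potential outcomes depend on the design through terms $\sigma_t^2/p_{it}$ (Hahn 1998). For arm-specific variances $\sigma_t^2>0$, I call $\sum_i\sum_t\sigma_t^2/p_{it}$ the *variance loss*.

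With arm sizes fixed, both losses are uniquely minimized by the RCT. Any response to preferences therefore costs information. The design problem is to get as much welfare as possible for that cost.

## 3 Tilted Trials

### 3.1 Framework

There are subjects $i=1,\dots,n$ and arms $t=0,\dots,m$, with $m\ge1$. Arm sizes $c_t$ are positive integers summing to $n$. Let $\Delta$ be the simplex of lotteries over arms, and put $\pi=(c_t/n)_t$. An *assignment* is a list $p\in\Delta^n$ with $\sum_i p_i=n\pi$. The RCT gives everyone $\pi$.

Subject $i$ has a nonconstant WTP vector $w_i\in\mathbb R^{m+1}$ and values $p_i$ at $w_i\cdot p_i$. Positive affine transformations of $w_i$ describe the same preference.

An *information loss* is a lower semicontinuous convex function $h:\Delta\to\mathbb R\cup\{\infty\}$ that is real-analytic with positive definite Hessian on the relative interior of $\Delta$. Put $H(p)=\sum_i h(p_i)$. Both measures in Section 2 have this form. Affine terms in $h$ only add a constant to $H$. Up to such terms, the quadratic losses are exactly the regression criteria $-\operatorname{tr}(AI(p))$.

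### 3.2 Experimental Designs

A *design* is a Borel map from preference profiles to assignments.

**Definition 1.** A design is

- *positive* if there is $\epsilon>0$ such that $p_{it}\ge\epsilon$ for all $i$ and $t$ at every profile;
- *strategy-proof* if no subject ever gains by misreporting her preference;
- *envy-free* if $w_i\cdot p_i\ge w_i\cdot p_j$ for all $i$ and $j$ at every profile;
- *$h$-efficient* if at no profile is there an assignment $p'$ with $w_i\cdot p_i'\ge w_i\cdot p_i$ for all $i$ and $H(p')\le H(p)$, at least one inequality being strict.

Positivity is the overlap requirement that Narita imposes for unbiased estimation.

Let $V=\{x\in\mathbb R^{m+1}:\sum_t x_t=0\}$. Give $V$ the inner product $\langle\cdot,\cdot\rangle$ defined by the Hessian of $h$ at $\pi$, with norm $|\cdot|$. Each $w_i$ determines a unique unit vector $u_i\in V$ and scale $s_i>0$ such that

$$w_i\cdot x=s_i\langle u_i,x\rangle\qquad\text{for all }x\in V.$$

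I call $u_i$ the *standardized preference* and identify reports with unit vectors. Let $\bar u=\frac1n\sum_i u_i$. Let $\bar r$ be $\frac{n}{2(n-1)}$ times the distance from $\pi$ to the relative boundary of $\Delta$.

**Definition 2 (Tilted Trial).** For $0\le r<\bar r$, the tilted trial with intensity $r$ is

$$p_i=\pi+r(u_i-\bar u).$$

These probabilities meet the arm sizes exactly. The vector $u_i-\bar u$ has length at most $2(n-1)/n$, and every vector of that length occurs at some profile. So $r<\bar r$ is precisely the condition for positivity.

**Example 1.** Take the chi-square loss $h(q)=\frac12\sum_t q_t^2/\pi_t$. Then $s_i$ is the standard deviation of subject $i$'s WTP across arms, weighted by $\pi$. Let $\zeta_{it}=(w_{it}-w_i\cdot\pi)/s_i$ be her z-score for arm $t$, and let $\bar\zeta_t$ be its average over subjects. The tilted trial is

$$p_{it}=\pi_t\big(1+r(\zeta_{it}-\bar\zeta_t)\big),\qquad \bar r=\frac{n}{2(n-1)}\min_t\sqrt{\frac{\pi_t}{1-\pi_t}}.$$

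## 4 Welfare and Incentive

### 4.1 Existence

**Theorem 1 (Existence).** *Let $h$ be quadratic and $0<r<\bar r$. For any number of subjects and arms, the tilted trial is strategy-proof, envy-free and $h$-efficient. Moreover:*

1. *The truth is each subject's unique optimal report.*
2. *Subject $i$ gains $rs_i(1-\langle u_i,\bar u\rangle)$ over the RCT. This is positive unless all subjects have the same preference.*
3. *The outcome maximizes $\sum_i w_i\cdot p_i/s_i$ among all assignments with no greater information loss.*

By part 3, an experimenter who observed all preferences could not achieve more standardized welfare with the same information. Subjects generally could still gain by trading probabilities, which is why Zhou's theorem does not apply. Every such trade would make the experiment less informative.

### 4.2 Uniqueness

**Theorem 2 (Characterization).** *Suppose there are at least four arms, and let $h$ be any information loss. A positive design is strategy-proof, envy-free and $h$-efficient if and only if*

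1. *it is the RCT, or*
2. *$h$ is quadratic and the design is a tilted trial with a constant intensity $r\in(0,\bar r)$.*

**Corollary 1.** *With at least four arms and the variance loss, the RCT is the only positive design that is strategy-proof, envy-free and $h$-efficient.*

The difficulty is that efficiency allows the Pareto weights to depend arbitrarily on the reports. The proof first shows that envy-freeness makes a group of like-minded subjects obey the envelope formula of a single subject. This determines the design at profiles with two distinct reports. Nearly unanimous profiles with three distinct reports then force a common intensity and, unless it is zero, a quadratic loss. Finally, a contraction argument extends the formula to all profiles.

Envy-freeness is essential. Call a design *anonymous* if permuting the reports permutes the lotteries.

**Proposition 1 (Anonymity Is Not Enough).** *With at least three arms and a quadratic loss, there is a positive, anonymous, strategy-proof and $h$-efficient design that is not a tilted trial.*

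That design proposes a Gaussian random trade, accepts it if everyone approves, and assigns a small multiple of the expected accepted trade.

### 4.3 Predicted Effects

EXAM also uses predicted treatment effects $e_i\in\mathbb R^{m+1}$, which the experimenter knows. Let $h$ be quadratic. Define $g_i\in V$ by $e_i\cdot x=\langle g_i,x\rangle$ on $V$, and let $\bar g$ be the average. For a weight $\mu\ge0$, put

$$H_\mu(p)=H(p)-\mu\sum_i e_i\cdot p_i,\qquad p_i^0=\pi+\mu(g_i-\bar g).$$

**Corollary 2.** *Let $h$ be quadratic and let every $p_i^0$ have positive entries. Consider the designs $p_i=p_i^0+r(u_i-\bar u)$, with $r\ge0$ small enough for positivity.*

1. *Each is strategy-proof. No other assignment gives every subject weakly higher expected WTP and predicted effect at a weakly lower information loss.*
2. *With at least four arms, they are the only positive, strategy-proof designs that are efficient with $H_\mu$ in place of $H$ and under which no subject prefers another's adjustment $p_j-p_j^0$ to her own.*

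## 5 Information

Treat potential outcomes and preferences as fixed. The RCT draws uniformly from the deterministic assignments with arm sizes $c_t$.

**Proposition 2 (Information).**

1. *Every tilted trial can be drawn with exact arm sizes in such a way that any parameter with an unbiased estimator under the RCT also has one under the tilted trial.*
2. *In Example 1, $I(p)\succeq(1-r^2)\,I(\pi,\dots,\pi)$ at every profile.*
3. *For the variance loss, there are $r_0,C>0$, depending only on $\pi$ and $(\sigma_t)$, with the following property. If $p$ is the outcome of the tilted trial with $r\le r_0$, then $H(p')\ge H(p)-Cnr^4$ for every assignment $p'$ that all subjects weakly prefer to $p$.*

Welfare gains are thus first order in $r$, while the information cost is second order. With four equal arms, $r=1/4$ is admissible in Example 1 at every sample size. It retains at least $15/16$ of the RCT's regression information in every direction. When preferences are balanced ($\bar u=0$), each subject gains a quarter of a standard deviation of her WTP.

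Part 3 qualifies Corollary 1. Tilted trials are strategy-proof and envy-free under every loss, and under the variance loss their inefficiency per subject is at most of fourth order.

## 6 Takeaway and Future Directions

Under a quadratic information loss, an experiment can respond to preferences and be exactly truthful, envy-free and efficient. With four or more arms, tilted trials are the only positive designs that do so, and no nonquadratic loss in the class studied here admits one.

The characterization has limits. It fails with two arms. There every tilted trial is $h$-efficient for every $h$, because any change that a subject likes moves her farther from $\pi$. I have not settled three arms, although Theorem 1 applies to that case. The theorem also does not cover designs that assign zero probabilities, or that are efficient only subject to a binding floor on probabilities. Noncompliance and nonadditive information criteria remain open as well.

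## A Appendix: Proofs

Write $x_i=p_i-\pi$, so that $\sum_i x_i=0$.

### A.1 Proof of Theorem 1

If subject $i$ reports $u_i'$, then $\langle u_i,x_i\rangle$ equals $r(1-1/n)\langle u_i,u_i'\rangle$ plus a term she does not affect. This is uniquely maximized at $u_i'=u_i$. Envy-freeness follows from $\langle u_i,x_i-x_j\rangle=r(1-\langle u_i,u_j\rangle)\ge0$, and averaging over $j$ gives part 2. None of this uses that $h$ is quadratic.

For quadratic $h$, we have $H(p)=\frac12\sum_i|x_i|^2$ plus a constant. Any assignment $p'$ has $\sum_i(p_i'-p_i)=0$, so

$$H(p')-H(p)=r\sum_i\langle u_i,p_i'-p_i\rangle+\tfrac12\sum_i|p_i'-p_i|^2. \tag{1}$$

This gives $h$-efficiency and part 3. ∎

### A.2 Proof of Theorem 2

The RCT is strategy-proof and envy-free, and it is $h$-efficient because it uniquely minimizes $H$. With Theorem 1, this proves sufficiency.

For necessity, fix a positive design with the three properties. We have $\dim V=m\ge3$ and $n\ge4$. Let $f(x)$ be $h(\pi+x)$ minus its first-order Taylor polynomial at $x=0$. Then

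$$\nabla f(x)=x+\psi(x),$$

where $\psi$ and its derivative vanish at $0$. Every $x_i$ lies in the compact convex set $K=\{x\in V:\pi+x\ge\epsilon\}$, which contains $0$. On $K$, the map $\nabla f$ is Lipschitz and strongly monotone.

Write $\|x\|=\max_i|x_i|$ and $D=\max_{i,j}|u_i-u_j|$. A profile is *unanimous* if $D=0$. The positive constants $c$ and $C$ may change from line to line but do not depend on the profile.

#### Multipliers and groups

**Lemma 1.** *At every profile there are $\lambda_i\ge0$ and $\beta\in V$ with*

$$\nabla f(x_i)=\lambda_iu_i-\beta. \tag{2}$$

*Equal reports receive equal lotteries, so $x=0$ at unanimous profiles. At other profiles:*

- (a) $\lambda_i\le C\|x\|/D$;
- (b) $|x_i-x_j|\le C\|x\|\,|u_i-u_j|/D$;
- (c) $\langle u_i-u_j,x_i-x_j\rangle\ge c\,|u_i-u_j|\,|x_i-x_j|$;
- (d) $0\le\langle u_i,x_i\rangle\le2D\|x\|$.

*Proof.* By efficiency, $x$ minimizes $\sum_i f(x_i')$ subject to $\sum_i x_i'=0$ and $\langle u_i,x_i'\rangle\ge\langle u_i,x_i\rangle$ for all $i$. These constraints are linear and the nonnegativity constraints are slack. The Kuhn–Tucker theorem gives (2).

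Put $z=x_i-x_j$ and $\Lambda=\max(\lambda_i,\lambda_j)$. Envy-freeness says $\langle u_i,z\rangle\ge0\ge\langle u_j,z\rangle$. Strong monotonicity therefore gives

$$c|z|^2\le\langle\lambda_iu_i-\lambda_ju_j,z\rangle\le\Lambda\langle u_i-u_j,z\rangle. \tag{3}$$

In particular, $z=0$ if $u_i=u_j$. Next, $|\lambda_iu_i-\lambda_ju_j|\le C|z|$ by (2), so the triangle inequality gives

$$|\lambda_i-\lambda_j|\le C|z|,\qquad \Lambda|u_i-u_j|\le C|z|. \tag{4}$$

Apply the second bound to a pair at distance $D$, and then the first bound to the other subjects. Since $D\le2$, this yields (a). Part (b) follows from (a) and (3), and (c) from (3) and (4). For (d), average $0\le\langle u_i,z\rangle\le\langle u_i-u_j,z\rangle\le2D\|x\|$ over $j$. ∎

**Lemma 2 (Group envelope formula).** *Let all subjects in a set $S$ report $v$, with the other reports fixed. Let $x_S(v)$ be their common allocation, and put $U(v)=\langle v,x_S(v)\rangle$. Where the profile is not unanimous, $U$ is locally Lipschitz. Along any $C^1$ curve of such reports, $\dot U=\langle\dot v,x_S(v)\rangle$ wherever $\dot U$ exists.*

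*Proof.* Switch the members of $S$ from $v$ to a nearby $v'$, one at a time. After $j$ switches, let $a_j$ be the allocation of a switched member and $b_j$ that of an unswitched member. Strategy-proofness gives $\langle v',a_{j+1}\rangle\ge\langle v',b_j\rangle$. For $0<j<|S|$, envy-freeness and Lemma 1(b) give

$$\langle v',a_j-b_j\rangle\le\langle v'-v,a_j-b_j\rangle\le L|v'-v|^2.$$

The constant $L$ is locally uniform because some fixed report differs from $v$. Chaining these inequalities,

$$U(v')\ge U(v)+\langle v'-v,x_S(v)\rangle-nL|v'-v|^2.$$

The same holds with $v$ and $v'$ exchanged. Both claims follow. ∎

In particular, $U$ determines $x_S$ wherever $U$ is differentiable.

#### Two distinct reports

**Lemma 3.** *For each nonempty proper subset $S$ of subjects there is $r_S=r_{S^c}\ge0$ such that $x_i=r_S(u_i-\bar u)$ for all $i$ whenever reports are constant on $S$ and on $S^c$.*

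*Proof.* Let $S$ report $v$ and $S^c$ report $u$. Put $\alpha=|S|/n$ and $z(v,u)=x_S-x_{S^c}$, so that $x_S=(1-\alpha)z$ and $x_{S^c}=-\alpha z$. We must show $z=r_S(v-u)$. By (2),

$$\Gamma(z):=\nabla f((1-\alpha)z)-\nabla f(-\alpha z)=\lambda v-\lambda'u,\qquad\lambda,\lambda'\ge0. \tag{5}$$

On the compact convex set $\{z:(1-\alpha)z,\,-\alpha z\in K\}$, the map $\Gamma$ is strongly monotone and $\Gamma(z)=z+O(|z|^2)$. Put $F=\langle v,z\rangle$ and $G=\langle u,z\rangle$. Envy-freeness says $F\ge0\ge G$.

*Step 1: separation on great circles.* Extend $z$ to linearly independent pairs $(v,u)$, homogeneously of degree zero in each argument. By Lemma 2 and Fubini's theorem, $\nabla_vF=z=\nabla_uG$ as distributions. In orthonormal coordinates, these two equations and homogeneity give

$$\partial_{v_b}z_a=\partial_{v_a}z_b,\qquad\sum_bu_b\,\partial_{u_k}z_b=0,\qquad\sum_bv_b\,\partial_{v_b}z_a=0.$$

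The first two identities imply $\sum_bu_b\,\partial_{v_b}\partial_{u_k}z=0$. The third implies $\sum_bv_b\,\partial_{v_b}\partial_{u_k}z=0$.

For independent $y,y'\in V$, put $\gamma(\theta)=y\cos\theta+y'\sin\theta$. Set $v=\gamma(\theta)$ and $u=\gamma(\phi)$, with $0<\theta-\phi<\pi$. (In angles, $\pi$ is the usual number.) The change of variables $(y,y',\theta,\phi)\mapsto(v,u,\theta,\phi)$ is a diffeomorphism, and $\gamma'(\theta)$ is a smooth combination of $v$ and $u$. Hence $\partial_\theta\partial_\phi z=0$ as a distribution. So on almost every oriented great circle, now parametrized by arclength,

$$z(\gamma(\theta),\gamma(\phi))=a(\theta)-b(\phi)\quad\text{for a.e. }0<\theta-\phi<\pi,$$

with $a,b$ locally bounded and measurable. Fix such a circle. Below, limits at the edges of this strip are taken at points of approximate continuity of $a$ and $b$, along pairs where the identity holds.

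*Step 2: $a=b$ a.e.* Letting both angles tend to $\theta$ in $F\ge0\ge G$ gives $\langle\gamma,a-b\rangle=0$ a.e. Lemma 2 gives the weak derivatives $\langle\gamma,a\rangle'=\langle\gamma',a\rangle$ and $\langle\gamma,b\rangle'=\langle\gamma',b\rangle$. Thus $\langle\gamma',a-b\rangle=0$ a.e. The limit of Lemma 1(c) is $\langle\gamma',a-b\rangle\ge c|a-b|$, so $a=b$ a.e.

*Step 3: $a$ is Lipschitz.* Put $\tilde a(\theta)=a(\theta)-a(\theta-\pi)$. By Lemma 1(a), the multipliers in (5) stay bounded as $u\to-v$. Hence $\Gamma(\tilde a(\theta))=\lambda(\theta)\gamma(\theta)$ for a.e. $\theta$, with $0\le\lambda(\theta)\le C$.

For almost every pair in the strip,

$$k:=\tilde a(\theta)-\tilde a(\phi)=z(v,u)-z(-v,-u).$$

Envy-freeness at these two profiles gives $\langle v,k\rangle\ge\langle v,z\rangle\ge0$ and $\langle -u,k\rangle\ge\langle -u,z\rangle\ge0$, where $z=z(v,u)$. By strong monotonicity,

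$$c|k|^2\le\lambda(\theta)\langle v,k\rangle+\lambda(\phi)\langle-u,k\rangle\le C\langle v-u,k\rangle.$$

So $|k|\le C|v-u|$, and $\langle v-u,z\rangle\le\langle v-u,k\rangle\le C|v-u|^2$. Lemma 1(c) now gives $|z|\le C|v-u|$. Thus $a$ has a Lipschitz version.

*Step 4: the formula holds a.e.* By (5), the component of $z$ normal to the plane of the circle is $O(|z|^2)=O(|\theta-\phi|^2)$. The normal component of $a$ is therefore constant. Hence, for almost every pair of unit vectors, $z=Av-Bu$ with scalars $A$ and $B$.

Let $s=\langle u,v\rangle$. For almost every $u$, the spherical gradient of $F(\cdot,u)$ is $-B\nabla s$ almost everywhere. The level sets of $s$ are connected because $m\ge3$. So $F$ depends only on $(u,s)$, and so do $B=-\partial_sF$ and $A=F+sB$, up to null sets. The same argument for $G$ shows that $A$ and $B$ depend only on $(v,s)$.

For almost every $s$, fix a pair $(v_0,u_0)$ with inner product $s$, and view $A$ and $B$ as functions of $g\in SO(V)$ through $(gv_0,gu_0)$. They are a.e. invariant under right translation by the stabilizers of $u_0$ and of $v_0$. These two subgroups generate $SO(V)$. Thus $A$ and $B$ depend only on $s$.

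Now $F=A-sB$ with $F'=-B$, and $G=sA-B$ with $G'=A$. As distributions on $(-1,1)$, this means $A'=sB'$ and $B'=sA'$. So $A$ and $B$ are constant. Letting $s\to1$ and $s\to0$ in $F\ge0\ge G$ gives $A=B=:r_S\ge0$.

*Step 5: the formula holds everywhere.* For almost every $v$, we have $G(v,u)=r_S(s-1)$ for almost every $u$, and hence for all $u\ne v$ by continuity in $u$. Lemma 2 gives $z(v,u)=r_S(v-u)$ for these $v$ and all $u$. So for every $u$, we have $F(v,u)=r_S(1-s)$ for almost every $v$. Continuity in $v$ and Lemma 2 give the formula for all $v$. ∎

#### Nearly unanimous profiles

**Lemma 4.** *At every profile, $\|x\|\le CD$. Hence the multipliers $\lambda_i$ are uniformly bounded over nonunanimous profiles.*

*Proof.* Let $M$ be a large constant. Since $x$ is bounded, we may assume $0<D\le M^{-3}$. Relabel so that $|x_1|=\|x\|$. By Lemma 1(d), there is a unit vector $\tau\perp u_1$ with $\langle\tau,x_1\rangle\ge\|x\|/2$.

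Put $\gamma(\theta)=u_1\cos\theta+\tau\sin\theta$. Change subject 1's report to $\gamma(M^2D)$. Then change the reports of subjects $2,\dots,n$, one at a time, to $\gamma(-MD)$. Let $x^k$ be the allocation after $k$ changes. The unit direction $\tau_k$ of the $k$th change is $\tau+O(1/M)$ for $k=1$, and $-\tau+O(1/M)$ for $k\ge2$. Adding subject $k$'s two incentive constraints gives

$$\|x^k\|\ge\langle\tau_k,x_k^k\rangle\ge\langle\tau_k,x_k^{k-1}\rangle. \tag{6}$$

In particular, $\|x^1\|\ge\|x\|/4$.

Consider any stage $j\ge1$ and subjects $k,l\ge2$. Lemma 1(b) gives $x_k^j-x_l^j=O(\|x^j\|/M)$. Since allocations sum to zero,

$$x_k^j-x_1^j=nx_k^j+O(\|x^j\|/M),\qquad|x_k^j-x_1^j|\ge\|x^j\|/2.$$

The unit direction from $k$'s report to 1's report is $\tau+O(1/M)$. So Lemma 1(c) gives $\langle-\tau,x_k^j\rangle\ge c\|x^j\|$, with $c$ independent of $M$ once $M$ is large. By (6), $\|x^k\|\ge(c/2)\|x^{k-1}\|$ for $k\ge2$.

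The last profile has two distinct reports, so $\|x^n\|\le CM^2D$ by Lemma 3. This proves the first claim. The second follows from Lemma 1(a). ∎

From now on, partition the subjects into $\ell\ge3$ groups with shares $\alpha_1,\dots,\alpha_\ell$. Consider profiles that are constant on each group, and let indices refer to groups. For a given $r\ge0$, put

$$x_i^r=r(u_i-\bar u),\qquad\hat x_i=x_i-x_i^r,\qquad\hat U_i=\langle u_i,\hat x_i\rangle.$$

Direct differentiation shows that $x^r$ satisfies the formula in Lemma 2. So when group $i$ alone moves through nonunanimous profiles,

$$d\hat U_i=\langle\hat x_i,du_i\rangle. \tag{7}$$

Fix a unit vector $o$ and a small $\delta>0$. The *$\delta$-cap* is the set of profiles with $u_i=y_i+\sqrt{1-|y_i|^2}\,o$, where $y_i\perp o$ and $|y_i|\le\delta$. At its nonunanimous profiles, define

$$\bar y=\sum_i\alpha_iy_i,\qquad W=\sum_i\alpha_i|y_i-\bar y|^2,\qquad R=\sum_i\alpha_i\lambda_i-r.$$

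Then $W$ is comparable to $D^2$, and $\nabla_{y_i}W=2\alpha_i(y_i-\bar y)$. The multipliers are uniquely determined by (2), so $R$ is Borel. It is bounded by Lemma 4.

Let $X_i$ and $\eta_i$ be the projections onto $o^\perp$ of $\hat x_i$ and of $\psi(x_i)-\sum_j\alpha_j\psi(x_j)$. Put $E=\|\hat x\|+\max_i|\psi(x_i)|$. Subtract (2) for $j$ from (2) for $i$, and take the inner product with $u_i+u_j$, which is orthogonal to $x_i^r-x_j^r$. This gives $|\lambda_i-\lambda_j|\le CE$. Subtracting from (2) its weighted mean and projecting onto $o^\perp$ then yields

$$X_i=R(y_i-\bar y)-\eta_i+O(\delta E). \tag{8}$$

Equation (7) and $\sum_i\alpha_i\hat x_i=0$ give

$$d\hat U_i=\langle X_i,dy_i\rangle+O(\delta\|\hat x\|)|dy_i|,\qquad\sum_i\alpha_i\hat U_i=\sum_i\alpha_i\langle y_i-\bar y,X_i\rangle+O(\delta D\|\hat x\|). \tag{9}$$

**Lemma 5 (Contraction).** *Suppose $\hat x=0$ whenever two groups make the same report. Taking suprema over nonunanimous profiles in the $\delta$-cap, let*

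$$N=\sup\big(\|\hat x\|/D+|R|\big),\qquad\Psi=\sup\max_i|\psi(x_i^r)|/D.$$

*There are $\delta_0,C>0$, independent of $o$, such that $N\le C\Psi$ for $\delta\le\delta_0$.*

*Proof.* $N$ is finite by Lemma 4. Put $\omega=\delta N+\Psi$ and $\rho=\sup|R|$. Both $x_i$ and $x_i^r$ are $O(\delta)$, so $|\psi(x_i)|\le|\psi(x_i^r)|+C\delta\|\hat x\|\le C\omega D$. Equations (8) and (9) become $X_i=R(y_i-\bar y)+O(\omega D)$ and

$$\alpha_i\,d\hat U_i=\tfrac12R\,dW+O(\omega D)|dy_i|,\qquad\sum_i\alpha_i\hat U_i=RW+O(\omega W). \tag{10}$$

If two reports coincide, then $\hat x=0$ and (10) gives $|R|\le C\omega$. Suppose the reports are distinct. Integrating (7) along a segment from $y_i$ to another report gives $|\hat U_i|\le CND^2$. So the $o$-component of $\hat x_i$ is $O(\delta ND)$, and

$$N\le C(\rho+\omega). \tag{11}$$

To bound $\rho$, we use better paths. Let $b_i$ be the weighted mean of the points $y_k$ with $k\ne i$. Then $W=A_i+B_i$, where

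$$A_i=\alpha_i(1-\alpha_i)|y_i-b_i|^2,\qquad B_i=\sum_{k\ne i}\alpha_k|y_k-b_i|^2.$$

Let $y_j$, with $j\ne i$, be a point nearest to $b_i$, and let $W_i$ be the value of $W$ after $y_i$ is moved to $y_j$. Then $0\le W_i-B_i\le\alpha_iB_i$. Hence $|W-W_i|\le\max(A_i,\alpha_iB_i)$. Also,

$$\sum_i(A_i+\alpha_iB_i)=\sum_{i,k}\alpha_i\alpha_k|y_i-y_k|^2=2W.$$

For any configuration with $W>0$, at least two $A_i$ are positive, and at most one $B_i$ vanishes because $\ell\ge3$. So $\sum_i\min(A_i,\alpha_iB_i)>0$. This sum is continuous, translation invariant and homogeneous of degree two. By compactness, there is $\vartheta<1$, depending only on the shares, with

$$\sum_i|W-W_i|\le2\vartheta W. \tag{12}$$

Consider the sphere in $o^\perp$ with center $b_i$ and radius $\min(|y_i-b_i|,|y_j-b_i|)$. Move $y_i$ radially to this sphere, then along it to the segment $[b_i,y_j]$, and then radially to $y_j$. Since $\dim o^\perp\ge2$, the sphere meets the ball $\{|y|\le\delta\}$ in a connected spherical cap. So the path can be kept in the ball, with length at most $CD$. Along it, $W$ is monotone and the profile's diameter is at most $C$ times its initial value. At its end, $\hat U_i=0$.

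Integrating (10) gives $\alpha_i|\hat U_i|\le\frac12\rho|W-W_i|+C\omega W$. Summing and using (10) and (12) gives $\rho\le\vartheta\rho+C\omega$. By (11), $N\le C(\delta N+\Psi)$. This proves the lemma for small $\delta$. ∎

#### Three distinct reports

**Lemma 6.** *All the $r_S$ equal one number $r$. If $r>0$, then $h$ is quadratic.*

*Proof.* Take three groups $S_1,S_2,S_3$. We derive a limit equation in each of two cases:

- (i) $\nu=2$ and $r=\kappa=0$.
- (ii) Every $r_S$ equals $r$, and $f(x)=\frac12|x|^2+\kappa|x|^\nu+O(|x|^{\nu+1})$ with $\nu\ge4$ even.

Case (i) only chooses the reference $x^r=0$ and assumes nothing about the design.

*Step 1: rescaling.* On the $\delta$-cap, $\hat x=O(\delta^{\nu-1})$ and $R=O(\delta^{\nu-2})$. This is Lemma 4 in case (i). In case (ii) it is Lemma 5, whose hypothesis holds by Lemma 3. In both cases $E=O(\delta^{\nu-1})$. Put

$$Q=\kappa r^{\nu-1}\sum_j\alpha_j|y_j-\bar y|^\nu.$$

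Then $\alpha_i\eta_i=\nabla_{y_i}Q+O(\delta^\nu)$. In case (i), this says $\eta_i=O(\delta^2)$. In case (ii), it follows from $x_i=r(y_i-\bar y)+O(\delta^2)$ and the expansion of $\nabla f$.

Fix a two-dimensional subspace of $o^\perp$, and set $y_i=\delta\xi_i$ with $\xi_i$ in that subspace. By (8) and (9), the functions $\delta^{-\nu}\alpha_i\hat U_i(\delta\xi)$ are Lipschitz in $\xi_i$, uniformly on bounded sets. Let $\{i,j,k\}=\{1,2,3\}$. By Lemma 3, their values at $\xi_i=\xi_j$ converge locally uniformly to

$$\tfrac12\alpha_i\alpha_kr_{S_k}|\xi_j-\xi_k|^2\ \text{ in case (i)},\qquad 0\ \text{ in case (ii)}. \tag{13}$$

Along a sequence $\delta\to0$, these functions and $\delta^{2-\nu}R(\delta\xi)$ converge weak-* in $L^\infty$ on every bounded set. Call the limits $Y_i$ and $R_0$. Regarding $W$ and $Q$ as functions of $\xi$, equations (8) and (9) and Euler's identity give

$$\nabla_{\xi_i}(Y_i+Q)=\tfrac12R_0\nabla_{\xi_i}W,\qquad\sum_iY_i=R_0W-\nu Q. \tag{14}$$

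The uniform Lipschitz bound passes to the limit, so $Y_i$ differs from (13) by $O(|\xi_i-\xi_j|)$ on bounded sets.

*Step 2: $R_0$ depends only on $W$.* Put $z_i=\xi_i-\bar\xi$. As a function of $\xi_i$, $W$ is radial about the weighted mean of the other two points. By (14), so are $Y_i+Q$ and $R_0$. Thus $R_0$ is annihilated by the vector field $T_i$ that moves $\xi_i$ with velocity $z_i$ rotated by a right angle. It is then also annihilated by the brackets

$$[T_i,T_j]=\alpha_i\,z_i\cdot\nabla_{\xi_j}-\alpha_j\,z_j\cdot\nabla_{\xi_i}.$$

Suppose no $z_i$ vanishes. Then $T_1,T_2,T_3$ are independent. The linear map $\dot\xi\mapsto(\alpha_k\langle z_k,\dot\xi_k\rangle)_{k=1}^3$ kills them. It sends $[T_i,T_j]$ to $\alpha_i\alpha_j\langle z_i,z_j\rangle$ times the difference of the $j$th and $i$th coordinate vectors. Since $\sum_k\alpha_kz_k=0$, at most one of the three inner products vanishes. So these fields span a five-dimensional space, which is the tangent space of the level set of $W$.

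Each positive level set is diffeomorphic to $S^3\times\mathbb R^2$, and it stays connected after the codimension-two sets $\{z_i=0\}$ are removed. Hence $R_0=R_0(W)$ almost everywhere.

*Step 3: the limit equation.* Let $J(W)=\frac12\int_0^WR_0$ and $t_i=\alpha_j\alpha_k|\xi_j-\xi_k|^2$. Then

$$W=t_1+t_2+t_3,\qquad\alpha_i|z_i|^2=(1-\alpha_i)W-t_i. \tag{15}$$

By (14), $G_i:=Y_i+Q-J(W)$ does not depend on $\xi_i$. Letting $\xi_i\to\xi_j$ and using (13) shows that it is a function of $t_i$ alone. The second equation in (14) becomes

$$2WJ'(W)-3J(W)-(\nu-3)Q=\sum_iG_i(t_i). \tag{16}$$

The map $\xi\mapsto(t_1,t_2,t_3)$ is a submersion on nondegenerate triangles. So (16) holds almost everywhere on an open cone in $\mathbb R^3$, where we may differentiate it as a distribution.

*Step 4: a common intensity.* In case (i), $Q=0$. Applying $\partial_{t_1}\partial_{t_2}$ to (16) shows that $2WJ'-3J$ is affine on $(0,\infty)$. So $J$ is an affine function plus a multiple of $W^{3/2}$. Here $R_0$ is globally bounded by Lemma 4, and $J(0)=0$. Hence $J=\rho W/2$ for a constant $\rho$.

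At $\xi_i=\xi_j$ we have $W=(\alpha_i+\alpha_j)t_i/\alpha_j$. So (13) gives

$$G_i=\frac{\alpha_i}{2\alpha_j}(r_{S_k}-\rho)\,t_i-\frac\rho2t_i.$$

The left side of (16) is $-\rho W/2$. Comparing coefficients gives $r_{S_k}=\rho$, for either choice of $k\ne i$. Thus $r_{S_1}=r_{S_2}=r_{S_3}$ for every partition into three groups.

It follows that all singletons have the same value $r$. A set with at most $n-2$ members belongs to such a partition together with a singleton, and a set with $n-1$ members is the complement of a singleton. So $r_S=r$ for all $S$.

*Step 5: the loss is quadratic.* Suppose $r>0$ and $h$ is not quadratic. By analyticity, $f$ has a first nonzero homogeneous Taylor term $f_\nu$ of degree $\nu\ge3$.

Use (5) with $\alpha=1/n$. Given $0<|z|<2r$ and any unit vector $y\perp z$, there are unit vectors $u,v\in\operatorname{span}(z,y)$ with $z=r(v-u)$. So $\Gamma(z)\in\operatorname{span}(z,y)$ for every such $y$. Since $m\ge3$, $\Gamma(z)$ is parallel to $z$. But $\Gamma$ is the gradient of

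$$\frac{f((1-\alpha)z)}{1-\alpha}+\frac{f(-\alpha z)}{\alpha},$$

which is therefore radial near $0$. Its term of degree $\nu$ is $[(1-\alpha)^{\nu-1}+(-1)^\nu\alpha^{\nu-1}]f_\nu$, and the bracket is nonzero because $\alpha<1/2$. Hence $f_\nu=\kappa|x|^\nu$ with $\kappa\ne0$ and $\nu\ge4$ even. We are in case (ii).

Since $n\ge4$, we can choose groups with $\alpha_2\ne\alpha_3$. The operator $\partial_{t_1}(\partial_{t_2}-\partial_{t_3})$ annihilates every function of $W$ and each $G_i$. By (16), it annihilates $Q$. By (15), this means

$$\frac{1-\alpha_3}{\alpha_3}|z_3|^{\nu-4}=\frac{1-\alpha_2}{\alpha_2}|z_2|^{\nu-4}$$

for all nondegenerate triangles. A triangle with $|z_2|=|z_3|$ gives a contradiction. ∎

#### All profiles

By Lemma 6, either $r=0$ or $f=\frac12|x|^2$, which we then extend to all of $V$. In both cases,

$$\psi(x_i^r)=0,\qquad\nabla f(x_i^r)=ru_i-r\bar u. \tag{17}$$

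**Lemma 7.** *$\hat x=0$ at every profile.*

*Proof.* Use induction on the number $\ell$ of distinct reports. Lemmas 1, 3 and 6 cover $\ell\le2$. Fix a partition into $\ell\ge3$ groups. By the induction hypothesis, $\hat x=0$ whenever two groups agree. By Lemma 5 and (17), $\hat x=0$ whenever $D\le\delta_0$.

*Step 1: generic profiles.* Call a profile $u^\circ$ *generic* if, after relabeling, $u_1^\circ,u_2^\circ,u_j^\circ$ are linearly independent for every $j\ge3$. Fix one. Let $\mathcal D$ be the compact set of profiles with

$$u_1,u_2\in\operatorname{cone}(u_1^\circ,u_2^\circ),\qquad u_j\in\operatorname{cone}(u_1^\circ,u_2^\circ,u_j^\circ)\quad(j\ge3).$$

These cones contain no line, so $u_j\ne-u_1$ on $\mathcal D$. By compactness, at each profile in $\mathcal D$ with $D\ge\delta_0$, some $u_j$ is at distance at least $c$ from both $u_1$ and $-u_1$.

Put $\hat\lambda_i=\lambda_i-r$. Subtracting (17) from (2) gives $|\hat\lambda_iu_i-\hat\lambda_ju_j|\le C\|\hat x\|$ for all $i,j$. At the profiles just described, it follows that $|\hat\lambda_i|\le C\|\hat x\|$ for every $i$. Strong monotonicity gives

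$$c\|\hat x\|^2\le\sum_i\alpha_i\langle\nabla f(x_i)-\nabla f(x_i^r),\hat x_i\rangle=\sum_i\alpha_i\hat\lambda_i\hat U_i.$$

Since $\hat x=0$ at the remaining profiles, we obtain

$$\|\hat x\|\le C\max_i|\hat U_i|\qquad\text{on }\mathcal D. \tag{18}$$

Let $\operatorname{dist}$ be spherical distance. For $k>0$, put

$$L=\ell\operatorname{dist}(u_1,u_2)+\sum_{j\ge3}\operatorname{dist}(u_1,u_j),\qquad M_k=\sup_{\mathcal D}\|\hat x\|\,e^{-kL}<\infty.$$

Start from a profile in $\mathcal D$ with distinct reports. Move one group $i$ at unit speed along the short arc to $u_1$ if $i\ne1$, and to $u_2$ if $i=1$. The path stays in $\mathcal D$, decreases $L$ at rate at least one, and ends where $\hat U_i=0$. By (7), $|\hat U_i|\le M_ke^{kL}/k$ at the starting profile. Then (18) gives $M_k\le CM_k/k$, so $M_k=0$ for large $k$. In particular, $\hat x=0$ at $u^\circ$.

*Step 2: other profiles.* Take any profile with $\ell$ distinct reports. Call group $i$ *regular* if there is $b\ne i$ with $-u_b\notin\{u_j:j\ne i\}$. For regular $i$, replacing $u_i$ by any report outside finitely many great circles makes the profile generic, with $i$ and $b$ as the first two groups. Such reports are dense because $m\ge3$. By Lemma 2, $\hat U_i$ vanishes for every report of group $i$, and so $\hat x_i=0$.

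If $i$ is not regular, the other reports come in opposite pairs. Then $u_i$ equals the unweighted sum of all $\ell$ reports. At most one group has this property, and its $\hat x_i$ vanishes because $\sum_j\alpha_j\hat x_j=0$. ∎

Thus $p_i=\pi+r(u_i-\bar u)$ at every profile, and positivity forces $r<\bar r$. If $r=0$, the design is the RCT. If $r>0$, then $h$ is quadratic by Lemma 6. This proves Theorem 2. Corollary 1 follows because the variance loss is not quadratic. ∎

### A.3 Proof of Proposition 1

Let $\xi$ be a standard Gaussian vector in $\{y\in V^n:\sum_iy_i=0\}$. Let $\mathcal C$ be the cone in this space on which $\langle u_i,y_i\rangle\ge0$ for all $i$. Set

$$x=a\,E\big[\xi\,1\{\xi\in\mathcal C\}\big],$$

with $a>0$ small enough for positivity. This design is anonymous. It is strategy-proof because a truthful report approves exactly the draws with $\langle u_i,\xi_i\rangle\ge0$.

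For $y\in\mathcal C$, the probability that $\xi+\tau y\in\mathcal C$ is nondecreasing in $\tau$. Differentiating the Gaussian density at $\tau=0$ gives $\sum_i\langle x_i,y_i\rangle\ge0$. So every nonzero change $y$ that harms no subject strictly increases $\sum_i|x_i|^2$. The design is therefore $h$-efficient.

At a profile $(v,u,\dots,u)$ with $v\ne u$, the cone $\mathcal C$ has nonempty interior, so $x\ne0$. On $\mathcal C$,

$$\sum_{j\ge2}\langle u,\xi_j\rangle=-\langle u,\xi_1\rangle\le\langle v-u,\xi_1\rangle.$$

So each of the $n-1\ge2$ linearly independent forms $\langle u,\xi_j\rangle$ lies in $[0,|v-u|\,|\xi|]$. Hence $x=O(|v-u|^2)$ as $v\to u$. No tilted trial has both properties. ∎

### A.4 Proof of Corollary 2

On assignments, $H_\mu(p)=\frac12\sum_i|p_i-p_i^0|^2$ plus a constant. So the proof of Theorem 1, including identity (1), applies with $H_\mu$ in place of $H$ and $x_i=p_i-p_i^0$. An assignment $p'$ that is weakly better in all the respects listed in part 1 has $H_\mu(p')\le H_\mu(p)$, and (1) forces $p'=p$.

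For part 2, apply the proof of Theorem 2 with $x_i=p_i-p_i^0$, $f=\frac12|x|^2$, and $K$ a large ball. ∎

### A.5 Proof of Proposition 2

*Part 1.* Choose $\eta\in(0,1)$ with $p_i\ge\eta\pi$ for all $i$, and write $p_i=\eta\pi+(1-\eta)p_i'$. Then $p'$ is an assignment. By the Birkhoff–von Neumann theorem, applied after splitting arms into seats, it is the mean of a lottery over deterministic assignments with the required arm sizes. Run the RCT with probability $\eta$ and this lottery otherwise. The resulting law $P$ has the same support as the RCT law $P_0$. If $\hat\theta$ is unbiased under $P_0$, then $\hat\theta\,P_0(Z)/P(Z)$ is unbiased under $P$.

*Part 2.* Since $\sum_ix_i=0$, we have $I(p)=I(\pi,\dots,\pi)-\sum_ix_ix_i'$. For $a\in\mathbb R^{m+1}$, we have $a'I(\pi,\dots,\pi)a=n\operatorname{Var}_\pi(a)$. The Cauchy–Schwarz inequality gives $(a\cdot x_i)^2\le\operatorname{Var}_\pi(a)|x_i|^2$. Finally, $\sum_i|x_i|^2=nr^2(1-|\bar u|^2)\le nr^2$.

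*Part 3.* The Hessian of the variance loss is bounded below by some $c>0$ throughout the interior of $\Delta$. For $r\le r_0$ small, $|\psi(x_i)|\le Cr^2$. Put $y_i=p_i'-p_i$. Then $\sum_i\langle x_i,y_i\rangle=r\sum_i\langle u_i,y_i\rangle\ge0$, so

$$H(p')-H(p)\ge\sum_i\Big(\langle\psi(x_i),y_i\rangle+\frac c2|y_i|^2\Big)\ge-\frac1{2c}\sum_i|\psi(x_i)|^2\ge-Cnr^4.\qquad∎$$
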